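# SAZO: Spectrum-Adaptive Multi-Scale Zeroth-Order Optimization at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization trains a model from loss evaluations alone, and its guarantees usually multiply the gradient variance $\sigma^2$ by the dimension $d$. To reach gradient norm $\zeta$, the convergence theorem of the multi-scale method MSZO requires $O(d^2\sigma^2\zeta^{-4})$ evaluations. The best known bound is $O(d\sigma^2\zeta^{-4})$. We show that, under the assumptions of the MSZO theorem, the coefficient $d\sigma^2$ can be replaced by $\tau^2$, where $\tau\le\sqrt d\,\sigma$ bounds the trace of the square root of the noise covariance. The covariance is unknown and may vary arbitrarily with the parameters. Our method, SAZO, draws its perturbation scale at random and learns the noisy directions within each step. For an $L$-smooth loss with initial gap $\Delta$, it uses

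$$O\!\left(\frac{L\Delta}{\zeta^2}\left[\frac{\tau^2}{\zeta^2}+d+d\min\left\{\frac{\tau}{\zeta},\frac{\sigma^2}{\zeta^2}\right\}\right]\right)$$

evaluations in expectation. When $\tau=O(\sigma)$, this improves $d\zeta^{-4}$ to $\zeta^{-4}+d\zeta^{-3}$. In high dimension, we prove a lower bound for all randomized algorithms that matches every term up to an absolute constant.

## 1 Introduction

ZO methods replace backpropagation by forward passes, which makes them attractive for fine-tuning large models (Malladi et al., 2023). MSZO (Anonymous, 2026) mixes finite differences at two perturbation scales along one Gaussian direction. Its main theorem assumes an $L$-smooth population loss $f$ and gradient variance at most $\sigma^2$. With $N$ evaluations and a tuned learning rate, it bounds the average of $\mathbb E\|\nabla f(\theta_t)\|^2$ by

$$L^2d\bar\epsilon^2+O\!\left(\frac{dL\Delta}{N}+d(\sigma+L\bar\epsilon)\sqrt{\frac{L\Delta}{N}}\right),\tag{1}$$

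where $\bar\epsilon$ is a weighted mean of the scales. Shrinking the scales removes the terms in $\bar\epsilon$, so the essential cost is the noise coefficient $d\sigma$. The best known coefficient is $\sqrt d\,\sigma$ (Ghadimi & Lan, 2013). Xia & Yuan (2026) recently proved that the corresponding complexity $d\zeta^{-4}$ is optimal in the worst case.

These bounds charge the same price for noise in a few directions and for noise spread over all of them. To distinguish the two, let $\Sigma(\theta)$ be the covariance of the mini-batch gradient, and choose $\sigma,\tau$ so that for every $\theta$,

$$\operatorname{tr}\Sigma(\theta)\le\sigma^2,\qquad \operatorname{tr}\big(\Sigma(\theta)^{1/2}\big)\le\tau,\qquad \sigma\le\tau\le\sqrt d\,\sigma.\tag{2}$$

This adds no assumption to bounded variance, because $\tau=\sqrt d\,\sigma$ is always admissible.

This paper makes three contributions.

- We prove a convergence theorem whose $N^{-1/2}$ term has coefficient $\tau$. The dimension appears only in terms that decay as $N^{-2/3}$ or faster. Up to constants, the bound is never worse than the best known one, and it is polynomially better when the noise spectrum decays.
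- We give a method that attains this bound with as few mini-batches as first-order SGD. It needs neither smooth mini-batch losses nor any knowledge of the eigenvectors of $\Sigma(\theta)$.
- We prove a matching lower bound in high dimension for every pair $(\sigma,\tau)$.

## 2 Related Work

**Complexity of stochastic ZO optimization.** Ghadimi & Lan (2013) proved the $O(d\zeta^{-4})$ bound for smooth sample losses. Kornowski & Shamir (2024) obtained it for a smooth objective with Lipschitz samples. The lower bound of Xia & Yuan (2026) allows arbitrary sample reuse. The first-order complexity is $\Theta(L\Delta\sigma^2\zeta^{-4})$ (Arjevani et al., 2023).

**Reducing the dimension dependence.** Malladi et al. (2023) and Yue et al. (2023) reduce the dependence on $d$ through assumptions on the Hessian spectrum. Yu et al. (2023) give Hessian-dependent bounds for quadratic bandits. Here the Hessian is restricted only by $L$-smoothness. Other methods adapt to surrogate or past gradients (Maheswaranathan et al., 2019; Choromanski et al., 2019; Ryabchenko et al., 2026). We know of no earlier ZO rate governed by the spectrum of an unknown, moving noise covariance.

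**Techniques.** Allocating measurements in proportion to standard deviations goes back to Neyman (1934). Our covariance update adapts online row sampling and its log-determinant potential (Cohen et al., 2016), with leverage scores estimated by random projections (Spielman & Srivastava, 2011). The square-root potential is that of full-matrix AdaGrad (Duchi et al., 2011). Lemma 1 is a Gaussian form of quantitative differentiation (Dorronsoro, 1985; Hytönen & Naor, 2019). The lower bound uses the random rotation and soft projection of Carmon et al. (2020). Like the construction of Xia & Yuan (2026), it couples a chain to a separate workspace through gates.

## 3 Analysis of the Noise-Spectrum Effect in ZO Estimation

### 3.1 Preliminaries on Randomized Gradient Estimation

Write $F(\theta;\xi)$ for the loss on mini-batch $\xi$. One evaluation returns this number at one point, and a mini-batch may be evaluated repeatedly. For $z\sim\mathcal N(0,I)$, MSZO uses the estimate

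$$\big[(1-\beta_t)d_{\epsilon_s}+\beta_td_{\epsilon_l}\big]z,\qquad d_\epsilon=\frac{F(\theta+\epsilon z;\xi)-F(\theta-\epsilon z;\xi)}{2\epsilon}.$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.2 The Effect of the Noise Spectrum

Suppose the noise is $\pm\sigma\theta_1$ with a random sign. It contributes $(d+2)\sigma^2$ to the second moment of the MSZO estimate, for all scales and schedules. A method that knew the noisy coordinate could measure it separately and avoid the factor $d$. More generally, for a known covariance with eigenvalues $\lambda_i$, taking $n_i\propto\sqrt{\lambda_i}$ measurements along eigenvector $i$ gives squared error $(\sum_i\sqrt{\lambda_i})^2/\sum_i n_i$.

The potential saving is large. Noise of rank $r$ permits $\tau^2=r\sigma^2$. Eigenvalues $\lambda_i=O(\sigma^2i^{-\alpha})$ permit $\tau^2=O(d^{2-\alpha}\sigma^2)$ for $1<\alpha<2$, and $\tau^2=O(\sigma^2)$ for $\alpha>2$.

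There are two obstacles. First, the noisy directions must be learned again at each iterate, although one full gradient costs order $d$ evaluations and rare mini-batches may carry most of the variance. Second, bounded variance does not make a mini-batch loss nearly linear at any prescribed scale.

## 4 The Proposed Spectrum-Adaptive Multi-Scale ZO Method

SAZO handles the first obstacle with a cheap test for informative mini-batches, and the second with a random scale. For a target accuracy $\zeta$, define

$$V=1+\frac{\sigma^2}{\zeta^2},\qquad \Gamma=\min\left\{\frac\tau\zeta,\frac{\sigma^2}{\zeta^2}\right\},\qquad W=\frac{\tau^2}{\zeta^2}+d(1+\Gamma).$$

With a sufficiently large absolute constant $C_0$, set

$$T=\left\lceil\frac{8L\Delta}{\zeta^2}\right\rceil,\quad B=\lceil C_0V\rceil,\quad K=\left\lceil\frac{C_0W}{B}\right\rceil,\quad J=C_0d^3V^2,\quad 0<\epsilon\le\frac{\zeta}{2L\sqrt d}.\tag{3}$$

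Dividing the losses, and hence $L,\Delta,\sigma,\tau$, by $\zeta$ leaves these parameters unchanged. We describe the method and state both lemmas in these units, so that $\zeta=1$.

**Scale.** At iteration $t$, draw $u$ uniformly from $[0,J]$. Put $h=\epsilon e^{-u/2}$ and draw $y\sim\mathcal N(\theta_t,(\epsilon^2-h^2)I)$. Keep $(y,h)$ for the whole iteration. For the current mini-batch, let

$$G(z)=F(y+hz;\xi)/h.$$

**Measurements.** The following operations use fresh randomness at every call.

- A *difference* takes a symmetric matrix $0\preceq A\preceq I$, draws independent $z,z'\sim\mathcal N(0,I)$, and returns
$$D(A)=\tfrac12\big[G(z_+)-G(z_-)\big],\qquad z_\pm=(I-A^2)^{1/2}z'\pm Az.$$
- A *sketch* takes a matrix $H\succeq I$. With $P$ the spectral projector of $H$ onto eigenvalues above $2$, it returns
$$S=D(H^{-1/4}P)\,H^{1/4}Pz+D(I-P)\,(I-P)\tilde z,$$
where $z$ and $\tilde z$ are the vectors called $z$ in the two differences.
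- A *sweep* returns a vector $\hat x$ using $2d$ evaluations. For each $i$, it draws $z\sim\mathcal N(0,I)$ conditioned on $|z_i|\ge1$ and sets $\hat x_i=[G(z)-G(z^{(i)})]/(2z_i)$. Here $z^{(i)}$ is $z$ with coordinate $i$ negated.

**Iteration.** Reset $H=I$. For $k=1,\dots,B$, do the following.

1. Draw a mini-batch. Let $M$ be the largest square among three independent copies of $D(H^{-1/2})$, and put $q=\min\{1,M/B\}$.
2. With probability $q$, perform a sweep, set $Y_k=\hat x$, and replace $H$ by $H+\hat x\hat x^\top/(Bq)$.
3. Otherwise, let $Y_k$ be the average of $K$ independent sketches on this mini-batch.

Finally, set $\hat g_t=B^{-1}\sum_kY_k$ and $\theta_{t+1}=\theta_t-\hat g_t/L$.

## 5 Convergence Analysis

We bound the nonlinearity at the random scale, then the error of one iteration, and then the total cost. The assumptions are those of the MSZO theorem.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta$.

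**Assumption 2 (Bounded variance).** The loss $F$ is jointly measurable and differentiable in $\theta$. For every $\theta$, $\mathbb E_\xi\nabla F(\theta;\xi)=\nabla f(\theta)$ and $\operatorname{tr}\Sigma(\theta)\le\sigma^2$.

Fix any $\tau$ satisfying (2). Given $(y,h,\xi)$, separate the linear part of $G$ by writing

$$x=\mathbb E_z\nabla G(z),\qquad R(z)=G(z)-\mathbb E_zG-\langle x,z\rangle.$$

Put $w^2=\mathbb E_zR^2$ and $e^2=\mathbb E_z\|\nabla R\|^2$. The quantities $m=\mathbb E_\xi x$ and $\omega^2=\mathbb E_\xi w^2$ depend only on $(y,h)$.

For a random vector $X$, define $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\|X\|_*=\operatorname{tr}\big((\mathbb EXX^\top)^{1/2}\big)$. The latter is the nuclear norm of the operator $v\mapsto\langle X,v\rangle$ from $\mathbb R^d$ to $L^2$. It is therefore a norm, and $\|X\|_*\le\sqrt d\,\|X\|_2$.

Both lemmas hold under Assumptions 1 and 2, conditionally on $\theta_t$, with $g=\nabla f(\theta_t)$.

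**Lemma 1 (Near-linearity at a random scale).** *For every $(y,h)$,*

$$\|x-m\|_2\le\sigma,\qquad\|x-m\|_*\le\tau,\qquad\omega^2\le\mathbb E_\xi e^2\le V.$$

*Averaging over $(y,h)$,*

$$\mathbb E\|m-g\|^2\le\tfrac14,\qquad\mathbb E\|m-g\|^4\le1,\qquad\mathbb E\omega^2\le V/J.$$

**Remark 1.** The random scale can be exponentially small. This is how the method copes with mini-batch gradients that have no modulus of continuity. If they are mean-square $\bar L$-Lipschitz, the Gaussian Poincaré inequality gives $\omega^2\le\bar L^2dh^2$. One polynomially small $h$ then suffices, and $\bar L$ does not enter the evaluation count.

**Lemma 2 (Error and cost of one iteration).** *We have $\mathbb E\|\hat g_t-g\|^2\le\frac12+\frac14\|g\|^2$. The iteration uses at most $C(W+d\|g\|^2)$ evaluations in expectation.*

**Theorem 1 (Convergence of SAZO).** *Let Assumptions 1 and 2 hold, and let $0<\zeta^2\le2L\Delta$. With the parameters (3),*

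$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|^2\le\zeta^2.$$

*SAZO draws $O(L\Delta(\zeta^2+\sigma^2)/\zeta^4)$ mini-batches. Its expected number of evaluations is at most $CN_\star$, where*

$$N_\star=\frac{L\Delta}{\zeta^2}\left[\frac{\tau^2}{\zeta^2}+d+d\min\left\{\frac\tau\zeta,\frac{\sigma^2}{\zeta^2}\right\}\right].\tag{4}$$

**Corollary 1.** *With at most $N$ expected evaluations, one obtains a point $\hat\theta$ with*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le C\left[\tau\sqrt{\frac{L\Delta}{N}}+\frac{dL\Delta}{N}+\min\left\{\left(\frac{d\tau L\Delta}{N}\right)^{2/3},\ \sigma\sqrt{\frac{dL\Delta}{N}}\right\}\right].\tag{5}$$

Since $\tau\le\sqrt d\,\sigma$, the noise terms in (5) always improve on the one in (1) by a factor of order $\sqrt d$. At $\tau=\sqrt d\,\sigma$, the known optimal rate is recovered. For $\tau=O(\sigma)$ and $\zeta\le\sigma$, the count (4) is smaller than the best known count $dL\Delta\sigma^2/\zeta^4$ by a factor of order $\min\{d,\sigma/\zeta\}$. If also $\zeta\le\sigma/d$, it has the same order as the number of gradients used by first-order SGD.

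**Theorem 2 (Optimality).** *Let $\sigma\le\tau\le\sqrt d\,\sigma$, $\zeta^2\le cL\Delta$ and $d\ge C(L\Delta/\zeta^2)\log N_\star$. Consider any randomized algorithm that adaptively evaluates new or previously drawn mini-batches at arbitrary points. Suppose that $\mathbb E\|\nabla f(\hat\theta)\|\le\zeta$ on every instance satisfying Assumptions 1 and 2 and (2). Then its expected number of evaluations is at least $cN_\star$ on some such instance.*

All proofs are in Appendix A.

## 6 Conclusion

Under the assumptions of the MSZO theorem, the leading cost of ZO optimization is governed by $\operatorname{tr}(\Sigma^{1/2})$, and (4) is the minimax complexity in high dimension. These are results about exact loss evaluations, and we report no experiments. SAZO is tuned with bounds on $L,\Delta,\sigma,\tau$. It also stores the swept vectors during each iteration, so it does not retain the inference-level memory of MSZO.

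## A Proofs for the Convergence Analysis

For almost every $\xi$, the function $G$ is everywhere differentiable and its gradient is square-integrable for the Gaussian measure. Hence $G$ is absolutely continuous on almost every coordinate line and belongs to the Gaussian Sobolev space $W^{1,2}$. This justifies the Hermite expansions and integrations by parts below.

### A.1 Proof of Lemma 1

We have $x-m=\mathbb E_z[\nabla F(y+hz;\xi)-\nabla f(y+hz)]$. Convexity of the two norms and (2) give the first two bounds. The Gaussian Poincaré inequality gives $w^2\le e^2$. Since the mean minimizes squared distance,

$$\mathbb E_\xi e^2\le\mathbb E_{\xi,z}\|\nabla F(y+hz;\xi)-\nabla f(y)\|^2\le\sigma^2+L^2dh^2\le V.$$

Given $h$, the point $y+hz$ has law $\mathcal N(\theta_t,\epsilon^2I)$. Jensen's inequality therefore gives $\mathbb E\|m-g\|^2\le L^2\epsilon^2d\le\frac14$ and $\mathbb E\|m-g\|^4\le L^4\epsilon^4d(d+2)\le1$.

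For the last bound, let $Z$ be a standard Brownian motion independent of $\xi$. For $a\in[0,1]$, define

$$\mu_a=\mathbb E\big[\nabla F(\theta_t+\epsilon Z_1;\xi)-g\ \big|\ \xi,(Z_s)_{s\le1-a}\big],\qquad v(a)=\mathbb E\|\mu_a\|^2.$$

The process $\mu_a$ is a martingale as $a$ decreases. Thus $v$ is nonincreasing, and $0\le v\le\sigma^2+L^2d\epsilon^2\le V$.

Fix $a=e^{-u}$ and realize $y=\theta_t+\epsilon Z_{1-a}$ and $z=(Z_1-Z_{1-a})/\sqrt a$. Let $G_j$ be the Hermite component of $G$ of degree $j$. Then $w^2=\sum_{j\ge2}\mathbb E_zG_j^2$. The gradient $\nabla G_j$ has degree $j-1$ and second moment $j\,\mathbb E_zG_j^2$.

Conditioning on the first fraction $1-r$ of the Brownian increment $z$ multiplies this second moment by $(1-r)^{j-1}$ and preserves orthogonality between degrees. Hence, for $0<r<1$,

$$v(ar)-v(a)=\mathbb E\|\mu_{ar}-\mu_a\|^2=\sum_{j\ge2}j(1-r)^{j-1}\,\mathbb EG_j^2.$$

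Integrating in $r$ gives $\mathbb E[w^2\mid u]=\int_0^1[v(re^{-u})-v(e^{-u})]\,dr$.

A nondecreasing function $\varphi$ with values in $[0,V]$ satisfies $\int_0^J[\varphi(u+s)-\varphi(u)]\,du\le sV$ for $s\ge0$. Apply this with $\varphi(u)=v(e^{-u})$ and $s=\log(1/r)$ to obtain

$$\mathbb E\omega^2\le\frac VJ\int_0^1\log(1/r)\,dr=\frac VJ.\qquad\square$$

### A.2 Proof of Lemma 2

Steps 1–4 are conditional on $(y,h)$. Until the final evaluation count, $C$ does not depend on $C_0$. We use the potentials

$$\Phi=\operatorname{tr}(H^{1/2}-I),\qquad\Psi=\log\det H.$$

Both start at zero and never decrease.

**Step 1: measurements.** Fix $H$ and $\xi$. A difference equals

$$D(A)=\langle Ax,z\rangle+r,\qquad r=\tfrac12[R(z_+)-R(z_-)].$$

Both $z_\pm$ are standard Gaussian, so $\mathbb Er^2\le w^2$. Also $\mathbb E[z\mid z_\pm]=\pm Az_\pm$ and $\mathbb E[R(z)z]=\mathbb E\nabla R=0$. Hence $\mathbb E[rz]=0$, and a sketch has mean $Px+(I-P)x=x$.

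Gaussian integration by parts and Young's inequality give $\mathbb E[r^2z_i^2]\le2\mathbb Er^2+4\mathbb E(\partial_{z_i}r)^2$, as in the proof of the MSZO moment bound. Let $Q$ be symmetric with $\|QA\|_{\rm op}\le1$. Apply this inequality in an eigenbasis of $Q$ and use $\nabla_zr=\frac12A[\nabla R(z_+)+\nabla R(z_-)]$. The result is

$$\mathbb E\big[r^2\|Qz\|^2\big]\le2\|Q\|_F^2w^2+4e^2.$$

Gaussian fourth moments give $\mathbb E[\langle Ax,z\rangle^2\|Qz\|^2]\le3\|Ax\|^2\|Q\|_F^2$.

The two parts of a sketch use $Q=H^{1/4}P$ and $Q=I-P$. We have $\operatorname{tr}(H^{1/2}P)\le4\Phi$ and $I-P\preceq2H^{-1}$. Therefore

$$\mathbb E\|S\|^2\le C\big[\Phi\,x^\top H^{-1/2}x+d\,x^\top H^{-1}x+(\Phi+d)w^2+e^2\big].\tag{6}$$

In a sweep, negating coordinate $i$ preserves the conditional law of $z$, and $\Pr(|z_i|\ge1)>\frac14$. Thus $\mathbb E\|\hat x-x\|^2\le4dw^2$.

For the analysis, draw $\hat x$ for every mini-batch, whether or not it is used. Put

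$$\delta^2=w^2+\|\hat x-x\|^2,\qquad\ell=\hat x^\top H^{-1}\hat x.$$

The variable $\delta$ is independent of the current $H$, and $\mathbb E\delta^2\le5d\omega^2$. Since $H\succeq I$, inequality (6) remains true with $(\hat x,\delta)$ in place of $(x,w)$, after enlarging $C$.

**Step 2: the test.** Condition on the past, on $\xi$ and on $\hat x$. Suppose $\ell>0$, and define $\kappa=\mathbb E[Bq/(Bq+\ell)]$. We claim that

$$\Pr(\text{no sweep})\le C\left(\kappa+\frac{\delta^2}{\ell}\right),\qquad\Pr(\text{sweep})\le\frac{C(\kappa\ell+\delta^2)}{B}.\tag{7}$$

Each test difference is an $\mathcal N(0,\ell)$ variable plus an error of second moment at most $2\delta^2$. For any $s>0$,

$$\Pr(D^2<B)\le\frac{\sqrt B+s}{\sqrt\ell}+\frac{2\delta^2}{s^2}.$$

Taking $s=(\delta^2\sqrt\ell)^{1/3}$, or $s\downarrow0$ if $\delta=0$, bounds this by $\sqrt{B/\ell}+3(\delta^2/\ell)^{1/3}$. Write $\lambda=\min\{1,B/\ell\}$. The three differences are independent, so

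$$\Pr(\text{no sweep})\le\Pr(M<B)\le C(\lambda+\delta^2/\ell).$$

Also $\mathbb EM\le6\ell+12\delta^2$, which gives $\Pr(\text{sweep})\le C(\lambda\ell+\delta^2)/B$.

If $\ell<64\delta^2$, these two bounds imply (7). Otherwise $\Pr(D^2\ge\ell/4)\ge0.31-8\delta^2/\ell\ge\frac16$. On this event $Bq/(Bq+\ell)\ge\lambda/5$. Hence $\kappa\ge\lambda/30$, and (7) follows again.

**Step 3: charging error and cost to the potentials.** Keep the conditioning of Step 2. A sweep produces $H_+=H+b\hat x\hat x^\top$ with $b=1/(Bq)$, and $H_+\preceq(1+b\ell)H$. Concavity of $\operatorname{tr}H^{1/2}$ and operator monotonicity of the square root give

$$\Phi_+-\Phi\ge\frac b2\,\hat x^\top H_+^{-1/2}\hat x\ge\frac{b\,\hat x^\top H^{-1/2}\hat x}{2(1+b\ell)}.$$

Also $\Psi_+-\Psi=\log(1+b\ell)\ge b\ell/(1+b\ell)$. A sweep occurs with probability $q$, and $qb=1/B$. Therefore

$$\kappa\,\hat x^\top H^{-1/2}\hat x\le2B\,\mathbb E[\Phi_+-\Phi],\qquad\kappa\ell\le B\,\mathbb E[\Psi_+-\Psi].\tag{8}$$

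Let $E_k=\mathbf 1_{\text{no sweep}}(Y_k-x_k)$, where $x_k$ is the vector $x$ of mini-batch $k$. The sketches are conditionally independent of the test, so the $E_k$ are martingale differences. Combine (6)–(8) with $\hat x^\top H^{-1/2}\hat x\le(1+\Phi)\ell$ to obtain

$$K\,\mathbb E\|E_k\|^2\le C\big[B\Phi\,\mathbb E(\Phi_+-\Phi)+Bd\,\mathbb E(\Psi_+-\Psi)+(\Phi^2+d)\delta^2+e^2\big],$$

$$\Pr(\text{sweep})\le C\big[\mathbb E(\Psi_+-\Psi)+\delta^2/B\big].$$

If $\ell=0$, then $\hat x=0$, and these inequalities follow directly from (6) and the bound on $\mathbb EM$.

Let $\Phi_k,\Psi_k$ be the potentials after $k$ mini-batches. Sum over $k$, using $\sum_k\Phi_{k-1}(\Phi_k-\Phi_{k-1})\le\Phi_B^2$ and the independence of $\delta$ from the past. This gives

$$\mathbb E\Big\|\frac1B\sum_kE_k\Big\|^2\le\frac{C}{BK}\big[(1+d\omega^2)\,\mathbb E\Phi_B^2+d\,\mathbb E\Psi_B+d^2\omega^2+V\big],\tag{9}$$

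$$\mathbb E[\text{number of sweeps}]\le C(\mathbb E\Psi_B+d\omega^2).\tag{10}$$

**Step 4: the final potentials.** Let $\Lambda=\mathbb E\hat x\hat x^\top$, and let $X=H-I$ after all $B$ mini-batches. The weights in the update give $\mathbb EX\preceq\Lambda$. For every $Q\succ0$, Cauchy–Schwarz gives

$$\Phi_B^2\le(\operatorname{tr}X^{1/2})^2\le\operatorname{tr}(XQ^{-1})\operatorname{tr}Q.$$

Take expectations with $Q=\Lambda^{1/2}+sI$ and let $s\downarrow0$. Lemma 1 and the triangle inequality yield

$$\mathbb E\Phi_B^2\le\|\hat x\|_*^2\le(\tau+\|m\|+2d\omega)^2.\tag{11}$$

Similarly, $\|\hat x\|_2\le\sigma+\|m\|+2\sqrt d\,\omega$. By concavity of $\log\det$ and the inequality $\log(1+s^2)\le\min\{s,s^2\}$ for $s\ge0$,

$$\mathbb E\Psi_B\le\min\{\|\hat x\|_*,\|\hat x\|_2^2\}\le C(1+\Gamma+\|m\|^2+d^2\omega^2).\tag{12}$$

**Step 5: averaging over the scale.** Lemma 1 gives $\mathbb E\omega^4\le V^2/J$. By the choice of $J$ and Cauchy–Schwarz, each of

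$$d^2\,\mathbb E\omega^2,\qquad d^3\,\mathbb E\omega^4,\qquad d\,\mathbb E\big[\|m-g\|^2\omega^2\big]$$

is at most $1$. Insert (11) and (12) into (9), and use $\|m\|^2\le2\|g\|^2+2\|m-g\|^2$ and $V\le W$. We get

$$\mathbb E\Big\|\frac1B\sum_kE_k\Big\|^2\le\frac{C(W+d\|g\|^2)}{BK}\le\frac{C(1+\|g\|^2)}{C_0}.$$

Now write

$$\hat g_t-m=\frac1B\sum_k(x_k-m)+\frac1B\sum_kE_k+\frac1B\sum_k\mathbf 1_{\text{sweep}}(\hat x_k-x_k).$$

The first term has second moment at most $\sigma^2/B\le1/C_0$. The third has second moment at most $4dV/J\le4/C_0$. For large $C_0$, it follows that $\mathbb E\|\hat g_t-m\|^2\le(1+\|g\|^2)/24$. Hence

$$\mathbb E\|\hat g_t-g\|^2\le\tfrac32\,\mathbb E\|m-g\|^2+3\,\mathbb E\|\hat g_t-m\|^2\le\tfrac12+\tfrac14\|g\|^2.$$

Tests and sketches use at most $6B+4BK=O(W)$ evaluations. By (10) and (12), the expected number of sweeps is $O(1+\Gamma+\|g\|^2)$, and each costs $2d$. $\square$

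### A.3 Proof of Theorem 1 and Corollary 1

Use units with $\zeta=1$ and put $g_t=\nabla f(\theta_t)$. Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)+\frac{\|\hat g_t-g_t\|^2-\|g_t\|^2}{2L}.$$

All second moments are finite by induction from Lemma 2. Taking expectations and summing yields

$$\frac34\cdot\frac1T\sum_t\mathbb E\|g_t\|^2\le\frac{2L\Delta}T+\frac12\le\frac34.$$

The expected cost is at most $C\sum_t(W+d\,\mathbb E\|g_t\|^2)\le2CTW$, and the number of mini-batches is $TB$. Restoring the units proves the theorem.

For the corollary, let $\zeta^2$ be the right side of (5) with a sufficiently large constant. If $\zeta^2\le2L\Delta$, the cost in Theorem 1 is at most $N$, and we return a uniformly random iterate. Otherwise we return $\theta_0$, since $\|\nabla f(\theta_0)\|^2\le2L\Delta$. $\square$

### A.4 Proof of Theorem 2

Auxiliary notation in this subsection is local. We build an objective with $n$ stages, each of which requires learning a new vector $v_i$.

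**Step 1: construction.** Put $d'=\lfloor d/2\rfloor$, write $\theta=(x,w)\in\mathbb R^{d-d'}\times\mathbb R^{d'}$, and take $\theta_0=0$. Let $U$ have orthonormal columns $u_1,\dots,u_n\in\mathbb R^{d-d'}$. Let $v_1,\dots,v_n\in\mathbb R^{d'}$ have norms in $[\frac12,2]$. With $\rho(w)=w/\sqrt{1+\|w\|^2}$, set

$$a=\rho(w),\qquad y=R\,U^\top\rho(x/R).$$

Fix nondecreasing $C^2$ functions $s,\psi$ that are bounded together with their first two derivatives. Require $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Require $\psi=0$ on $(-\infty,1]$ and $\psi'\ge1$ on $[2,3]$. Since $1-s\ge0$ and $s''$ is bounded, $(s')^2\le C(1-s)$. Define

$$c_l=s(y_l-2),\qquad S_i=(1-c_i)\prod_{l<i}c_l,$$

$$A_i=\langle v_i,a\rangle+s\big(8\langle v_i,a\rangle-1\big)(2+\arctan y_i).$$

With $\kappa=1/100$, and with $M,R$ chosen below, let

$$P=\sum_iS_iA_i,\qquad E=M\sum_l\psi(y_l)+P,\qquad f=\frac\kappa2\|\theta\|^2-E.$$

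A mini-batch is a tuple $\xi=(\xi_1,\dots,\xi_n)$ with $\mathbb E\xi_i=v_i$. Its loss is

$$F(\theta;\xi)=f(\theta)-\sum_iS_i\langle\xi_i-v_i,a\rangle.\tag{13}$$

**Step 2: regularity.** The number $S_i$ is the probability that the first failure among independent coins with success probabilities $c_l$ occurs at $i$. For coefficients $Z_i$,

$$\partial_{c_j}\sum_iZ_iS_i=(\bar Z_j-Z_j)\prod_{k<j}c_k,$$

where $\bar Z_j$ is a combination of the $Z_i$, $i>j$, with nonnegative weights of sum at most one. These weights do not involve $c_1,\dots,c_j$. Considering the first failure and the first two failures gives

$$\sum_j(1-c_j)\prod_{k<j}c_k\le1,\qquad\sum_{l<j}(1-c_l)(1-c_j)\prod_{k<j,\,k\ne l}c_k\le1.$$

Together with $(s')^2\le C(1-s)$, these imply

$$\Big\|\sum_iZ_i\nabla_yS_i\Big\|_2\le C\max_i\|Z_i\|_2,\qquad\Big\|\sum_iZ_i\nabla_y^2S_i\Big\|_{\rm op}\le C\max_i|Z_i|.\tag{14}$$

The first inequality allows random $Z_i$. For the second, bound the diagonal entrywise and the off-diagonal part in Frobenius norm.

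The $A_i$ and their first two derivatives are uniformly bounded for $\|a\|\le1$. By (14) and the product rule, so are $P$ and its first two derivatives in $(y,a)$. For the cross term $\sum_i\nabla S_i\nabla A_i^\top$, apply (14) with $Z_i=\langle\nabla A_i,p\rangle$ for a unit vector $p$.

Choose an absolute constant $M\ge1+\sup\|\nabla_yP\|$. Then $\|\nabla_yE\|\le C_1\sqrt n$ for some absolute $C_1\ge1$. Set $R=2C_1\sqrt n/\kappa$. The Jacobian of $x\mapsto R\rho(x/R)$ has norm at most one and is $C/R$-Lipschitz. Hence $f$ is $C_2$-smooth and $f(0)-\inf f\le C_2n$, for an absolute $C_2$.

**Step 3: unfinished points have large gradients.** We show that, for an absolute $c_0>0$,

$$y_n\le1\quad\Longrightarrow\quad\|\nabla f\|\ge c_0.\tag{15}$$

Let $\nu=\sqrt{1+\|x\|^2/R^2}$. If $\nu>2$, then $\|\nabla_xf\|\ge\kappa R-C_1\sqrt n\ge1$. Otherwise,

$$\langle u_l,\nabla_xf\rangle=\lambda y_l-\frac{\partial_{y_l}E}{\nu},\qquad\lambda=\kappa\nu+\frac{\langle y,\nabla_yE\rangle}{\nu R^2}\in[\kappa/2,3\kappa].\tag{16}$$

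If some $y_l\in[2,3]$, then $\partial_{y_l}E\ge1$, and (16) is at most $9\kappa-\frac12<0$.

If no coordinate lies in $[2,3]$, let $i$ be the first index with $y_i<2$. Near $y$, we have $S_i=1$ and all other selectors vanish. Put $t=\langle v_i,a\rangle$.

Suppose $t\ge\frac14$. Then $\partial_{y_i}E\ge1/(1+y_i^2)$. Expression (16) with $l=i$ is at most $-\kappa$ when $y_i\le-2$, and at most $6\kappa-\frac1{10}<0$ when $|y_i|<2$.

Suppose $t<\frac14$. With $\nu'=\sqrt{1+\|w\|^2}$,

$$\nabla_wf=\kappa w-\alpha(v_i-ta)/\nu'\qquad\text{for some }\alpha\in[1,C].$$

If $t\le-\frac14$, then $\langle\nabla_wf,v_i\rangle\le-\kappa/4$. If $|t|<\frac14$, then

$$\langle\nabla_wf,v_i-ta\rangle=\frac{\kappa t-\alpha\big(\|v_i\|^2-t^2-t^2/\nu'^2\big)}{\nu'}\le-\frac1{10\nu'}.$$

In this last case $\|\nabla_wf\|\ge\max\{1/(30\nu'),\,\kappa\|w\|-C\}$, which is bounded below by an absolute constant. This proves (15).

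**Step 4: two noise laws.** Draw $U$ uniformly. Independently, draw the remaining data in one of two ways, with independent stages.

*(I) Gaussian noise, with parameter $b>0$.* Draw $v_i\sim\mathcal N(0,I/d')$. Each mini-batch has $\xi_i=v_i+(b/d')\gamma_i$, with fresh independent standard Gaussian vectors $\gamma_i$. By (13) and (14), $\operatorname{tr}\Sigma\le Cb^2/d$. Hence $\operatorname{tr}\Sigma^{1/2}\le Cb$.

*(II) Low-rank noise, with integer parameter $k\ge1$.* Draw independent $v_{ij}\sim\mathcal N(0,kI/d')$ for $j\le k$, and let $v_i=k^{-1}\sum_jv_{ij}$. A mini-batch is $(v_{1j},\dots,v_{nj})$ for one uniform index $j$. If all $\|v_{ij}\|\le2\sqrt k$, then $\operatorname{tr}\Sigma\le Ck$. Since $\Sigma$ has rank at most $k$, also $\operatorname{tr}\Sigma^{1/2}\le Ck$. For $k=1$ there is no noise.

In both cases $v_i\sim\mathcal N(0,I/d')$. Call the instance *regular* if all the norm conditions above hold, including those of Step 1. By Gaussian concentration, regularity fails with probability at most $Cnke^{-cd}$, where we take $k=1$ in case (I). Put $\mathcal I=b^2$ in case (I) and $\mathcal I=kd'$ in case (II).

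**Step 5: the cost of the stages.** Fix the algorithm's internal randomness and stop it after at most $N$ queries. We run it against a simulated oracle that starts in stage $1$. The simulation does not condition on regularity.

In stage $i$, the history contains $u_l$, $v_l$ and the $l$-th components of all mini-batches, for every $l<i$. In case (II) it also contains the mini-batch indices. A query adds $\langle\xi_i,a\rangle$ to the history. Its answer is (13), computed with $y_l$ replaced by $0$ for $l\ge i$ and with $s(8\langle v_i,a\rangle-1)$ replaced by $0$. This answer is a function of the history. It is the true value whenever

$$y_l\le1\ \text{ for all }l\ge i,\qquad\langle v_i,a\rangle\le\tfrac18.\tag{17}$$

Let $\mu_i$ be the conditional mean of $v_i$ given the history. Stage $i$ ends as soon as $\|\mu_i\|>\frac1{16}$. We then freeze $\mu_i$ and reveal the data of that stage. The simulation stops if stage $n$ ends.

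Given the history in stage $i$, each $u_l$ with $l\ge i$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_{i-1}$. The observations of stage $i$ are adaptively chosen linear functionals of Gaussian variables. So $v_i$ is conditionally Gaussian with covariance $\Lambda\preceq I/d'$, and its mean has norm at most $\frac1{16}$. Each query point, and the output point, therefore violates (17) with probability at most

$$n\exp\left(-\frac{d-d'-n}{2R^2}\right)+e^{-d'/512}\le(n+1)e^{-cd/n},\tag{18}$$

provided $d\ge4n$.

Next we show that one query increases $\mathbb E\sum_i\|\mu_i\|^2$ by at most $1/\mathcal I$. Conditional means are martingales, so this increase equals the expected squared change of the current $\mu_i$.

In case (I), orthogonalize $a$ against the vectors already used with the same mini-batch in this stage. If the remainder is zero, nothing is learned. Otherwise normalize it to a unit vector $p$. The new observation is $\langle v_i,p\rangle$ plus independent Gaussian noise of variance $(b/d')^2$. The expected squared change is

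$$\frac{\|\Lambda p\|^2}{p^\top\Lambda p+(b/d')^2}\le\frac1{b^2}.$$

In case (II), the vectors $v_{i1},\dots,v_{ik}$ remain conditionally independent, each with covariance at most $kI/d'$. One linear observation changes the mean of one of them by at most $k/d'$ in expected squared norm. The corresponding change in $\mu_i$ is at most $1/(kd')$.

Finishing all stages requires $\sum_i\|\mu_i\|^2>n/256$. For $N=n\mathcal I/2560$, Markov's inequality bounds the probability of finishing by $\frac1{10}$.

**Step 6: rescaling.** Put $\chi=4\zeta/c_0$ and $r=C_2\chi/L$, and replace $F(\theta;\xi)$ by $\chi rF(\theta/r;\xi)$. Gradients are multiplied by $\chi$. Choose

$$n=\left\lfloor\frac{L\Delta}{(C_2\chi)^2}\right\rfloor,\qquad b=\frac{c\tau}{\zeta},\qquad k=\max\{1,\lfloor c\Gamma\rfloor\}.$$

The hypothesis on $\zeta$ gives $n\ge1$. For small $c$, every regular instance satisfies Assumptions 1 and 2 and (2). In case (I) this uses $\tau^2/d\le\sigma^2$.

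Use the noise law with the larger $\mathcal I$. Then $\mathcal I$ has order $W$, and $N$ has order $N_\star$. By (18) and the hypothesis on $d$, the probability of an irregular instance or of any violation of (17) is at most $\frac1{10}$.

Suppose the algorithm uses at most $N/10$ expected evaluations on every admissible instance. On each such instance it exceeds $N$ evaluations with probability at most $\frac1{10}$. So with probability at least $\frac7{10}$, the instance is regular, the simulation is exact and unfinished, and the algorithm outputs a point with $y_n\le1$.

By (15), the gradient at this point has norm at least $4\zeta$. Some regular instance therefore has $\mathbb E\|\nabla f(\hat\theta)\|\ge2.8\,\zeta$, contrary to the hypothesis. Hence the expected cost exceeds $N/10\ge cN_\star$ on some admissible instance. $\square$
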